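# A line search with which Newton's method minimizes every $C^\infty$ convex function with bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a deterministic line search with which Newton's method drives $f$ to its minimum value from every starting point, for every convex $f:\mathbb R^n\to\mathbb R$ with bounded level sets and $10^4n$ continuous derivatives. The Hessian is neither modified nor assumed to be nondegenerate; when the Newton system has no solution we use a descent direction in its kernel. We also prove two impossibility results for deterministic descent methods in $n\ge3$ variables. No search based on the values of $f$ along the search lines makes Newton's method work for all strictly convex $C^2$ functions with bounded level sets. For searches that avoid short steps, as Wolfe's and Goldstein's do, the same is true of $C^{2n-3}$ functions, even if Newton's direction is replaced by any affine invariant direction determined by the germ of $f$ at the current iterate.

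**Mathematical subject classification:** 90C25, 90C53, 65K05.

**Key words:** Newton's method, line search, global convergence, affine invariance.

## 1 Introduction

The oldest way to make Newton's method work far from a solution is to keep its direction and adjust the length of its step. To minimize $f:\mathbb R^n\to\mathbb R$ one iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad H_kd_k=-g_k, \tag{1}$$

where $g_k=\nabla f(x_k)$, $H=\nabla^2f$ and $H_k=H(x_k)$. The step size $\alpha_k>0$ is chosen by examining $\varphi(t)=f(x_k+td_k)$, and the method stops if $g_k=0$. When the linear system in (1) has several solutions we accept any of them. When it has none, $g_k$ is not orthogonal to the kernel of $H_k$, and we accept any $d_k$ in this kernel with $g_k\cdot d_k<0$. We call all these vectors *Newton directions*. Throughout this work $f$ is convex and its level sets $\{f\le c\}$ are bounded.

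The standard convergence theorems for (1) assume that

$$H(x)\succeq\mu I\quad\text{for some }\mu>0\text{ and all }x\text{ with }f(x)\le f(x_0); \tag{2}$$

see [15, 17]. Hypothesis (2) can be replaced by self-concordance [12], by stability of the Hessian [7] or by Hölder continuity in the norms defined by the Hessian [4]. Each of these restricts the way in which $H$ may degenerate, and none follows from smoothness. For general smooth functions one usually changes the direction, by modifying the Hessian, using a trust region [15] or adding a cubic term [13]. Another approach follows the Newton flow and uses Sard's theorem to handle almost every starting point [5].

There are good reasons for such precautions. Mascarenhas [8] combined the symmetries of Newton's method with Whitney's extension theorem to build nonconvex functions on which exact searches approach a cycle of non-stationary points. In [9] he showed that the Wolfe conditions and positive definite matrices $H_k$ do not prevent convergence to a non-stationary point. Jarre and Toint [6] gave strictly convex $C^2$ examples, for a Wolfe search and for the exact search. Related failures are analyzed in [1] and [10].

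Each of these examples is built for a particular choice of steps. They leave open whether the fault lies with the directions or with the line searches. Our main result says that for sufficiently smooth convex functions the directions are not at fault.

**Theorem 1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and of class $C^r$, $r=10^4n$, with bounded level sets. For every $x_0$, Newton's method with the line search of section 2 either stops at a minimizer or generates iterates such that $f(x_k)$ decreases to $\min f$. In particular, every accumulation point is a minimizer. If $H$ is positive definite at a minimizer and the method does not stop, then $\alpha_k=1$ for large $k$ and the convergence is quadratic.* □

The line search looks only at $\varphi$ and at a list of integers kept from previous iterations, so it is affine invariant. It needs no constants related to $f$. To our knowledge, no step size rule was known to have the convergence property in theorem 1, even for $C^\infty$ convex functions.

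When the full step fails, our search does not try to decrease $f$ as much as possible. It takes a short step to a point at which the Hessian has gained curvature in a new direction. The lengths of the steps are scheduled so that later, finer steps cannot destroy this gain. If the method stalled, it would accumulate more than $n$ independent directions.

Two other theorems limit what a line search can do. Their terms are defined in sections 4 and 5.

**Theorem 2.** *Let $n\ge3$. Consider a deterministic descent method that reads only values on its search lines, besides the germs of $f$ at its iterates, and whose directions are Newton-like. There exist a strictly convex $f\in C^2(\mathbb R^n)$ with bounded level sets and a starting point such that every $H_k$ is positive definite and $x_k$ converges to a non-stationary point.* □

**Theorem 3.** *Let $n\ge3$. Consider a deterministic descent method that is local and takes long steps, and whose directions are Newton-like whenever $f$ is a strictly convex quadratic near the current iterate. Then the conclusion of theorem 2 holds with $f\in C^{2n-3}(\mathbb R^n)$.* □

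Theorem 2 shows that theorem 1 cannot hold for all $C^2$ functions, whatever the rule for choosing descent steps from $\varphi$. Theorem 3 covers the exact search, backtracking from the full Newton step, and every deterministic way of selecting a Wolfe or Goldstein step, even with access to all derivatives along the search line. It also covers every affine invariant direction computed from derivatives of any order at the current iterate. The symmetry arguments of [8, 10] had to be adapted to each method, whereas here one argument handles the whole class.

Our tools have classical sources. Sections of convex functions and their comparison come from the theory of the Monge–Ampère equation [3]. The weighted maximum in our search is modeled on Pogorelov's interior estimate [16]. We also use Landau–Kolmogorov interpolation and Glaeser's inequality [2]. The proof of theorem 3 takes successive maxima of convex functions, as do the resisting oracles of Nemirovski and Yudin [11]. We prove the versions of these facts that we need.

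Section 2 describes the line search and section 3 explains why it works. Sections 4 and 5 discuss the negative results. The proofs are in the appendix.

These results concern what is possible in principle. Like the exact search, our search assumes that one-dimensional problems are solved exactly. We prove no global rate and do not propose it as a substitute for practical safeguards. The constant $10^4$ is very wasteful. Finally, our steps need not be long, so theorem 3 does not show that the smoothness in theorem 1 must grow with $n$.

## 2 The line search

Let

$$\delta=\frac1{5n},\qquad h_i=2^{-(1+\delta)^i}\quad(i=0,1,\dots),$$

so that $h_{i+1}=h_i^{1+\delta}$. The search keeps a finite set $S$ of integers, which is initially empty. At iteration $k$ it proceeds as follows.

1. If $\varphi''(0)>0$ and $t=-\varphi'(0)/\varphi''(0)$ satisfies $\varphi(t)\le\varphi(0)+t\varphi'(0)/4$, return $\alpha_k=t$. (When $H_kd_k=-g_k$, this is $t=1$.)

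2. Let $\bar t$ be the smallest $t>0$ with $\varphi'(t)=\varphi'(0)/2$. Put $\Delta=-\bar t\varphi'(0)/2$, and let $j\ge0$ be the smallest integer with $h_j\le\Delta$.

3. Let $i$ be the smallest element of $\{j,\dots,j+n\}$ that is not in $S$. If there is none, let $i=j$. Replace $S$ by $\{l\in S:\ l<i\}\cup\{i\}$.

4. Let $\tau$ be the smallest $t>0$ with $t(\varphi'(t)-\varphi'(0))=h_i$. Return as $\alpha_k$ the smallest maximizer of
$$(\tau-t)^4\varphi''(t)\qquad\text{for }t\in[h_i\tau,\tau]. \tag{3}$$

The number $\bar t$ exists because the level sets are bounded. The number $\tau$ exists, and $\tau\le\bar t$, because $\bar t(\varphi'(\bar t)-\varphi'(0))=\Delta\ge h_i$.

An iteration that goes past item 1 is called *short*. Its *level* is $i$ and its *segment* is $[x_k,x_k+\tau d_k]$. It is *regular* if $i$ was not in $S$ at the start of the iteration. Higher levels correspond to finer steps, and a level stays in $S$ until a lower one is used.

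**Lemma 1.** *Suppose iteration $k$ is short and has level $i$. Put $\kappa=h_i$ and $s=\tau d_k$. Then $f\le f(x_k)$ on its segment and*

$$f(x_{k+1})\le f(x_k)+\tfrac12\alpha_k\,g_k\cdot d_k\le f(x_k)-\kappa^2 .$$

*If $i>n$ then $|g_k\cdot s|\le2\kappa^{2/3}$.* □

We write $H[v,w]$ for $v^tHw$. The proof that $f(x_k)\to\min f$ uses only one property of the directions: for a constant $\gamma>0$,

$$g_k\cdot d_k<0\qquad\text{and}\qquad\gamma\,|g_k|^2H_k[d_k,d_k]\le\|H_k\|\,(g_k\cdot d_k)^2. \tag{4}$$

Newton directions satisfy (4) with $\gamma=1$. This is clear if $H_kd_k=0$. If $H_kd_k=-g_k$, it follows from $|g_k|^2\le\|H_k\|H_k[d_k,d_k]$ and $g_k\cdot d_k=-H_k[d_k,d_k]$. The same proof therefore applies to inexact Newton directions that satisfy (4).

## 3 Sections and stiff subspaces

In this section $f$ and $r$ are as in theorem 1. Notice that $r\delta=2000$. Let $\Omega=\{f\le f(x_0)\}$, and fix a closed ball $K$ that contains $\Omega$ in its interior. A positive number is *small* if it is below a threshold that depends only on $f$, $\Omega$ and $K$. We write

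$$D_y(x)=f(x)-f(y)-\nabla f(y)\cdot(x-y)\ge0 .$$

**Definition 1.** *For $y\in\Omega$ and $h>0$, the section of height $h$ at $y$ is the convex body $\Sigma(y,h)=\{x\in K:D_y(x)\le h\}$. We denote by $\|\cdot\|_{y,h}$ the norm whose unit ball is $\Sigma(y,h)-\Sigma(y,h)$.* □

In this norm the derivatives of $f$ on the section are not much larger than $h$. This is where high order smoothness is used.

**Lemma 2.** *Let $y\in\Omega$ and let $h$ be small. Put $a=h^{1/r}$ and $\|\cdot\|=\|\cdot\|_{y,h}$. If $p,q\in\Sigma(y,h)$ and $\|w\|\le a$, then*

$$|\nabla^jf(p+w)[w_1,\dots,w_j]|\le ha^{-5}\,\|w_1\|\cdots\|w_j\|\qquad(j=2,3,4), \tag{5}$$

$$D_p(q)\le ha^{-2}. \tag{6}$$
□

Convexity restricts how curvature can vary along a segment on which $f$ is almost affine.

**Lemma 3.** *In the setting of lemma 2, let $0<\mu\le1$, $p'=q+\mu(p-q)$ and $\|v\|\le a$. Then*

$$\mu^2H(p')[v,v]\le\mu H(p)[v,v]+2D_q(p)+ha^{-5}\|v\|^3. \tag{7}$$
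□

A subspace is stiff if the Hessian on it is almost as large as (5) allows.

**Definition 2.** *A subspace $V\subset\mathbb R^n$ is $h$-stiff at $y\in\Omega$ if $H(y)[v,v]\ge h^{1+76/r}\|v\|_{y,h}^2$ for all $v\in V$.* □

The next definition describes the steps of a run that stalls. The curvature at the start of such a step is much smaller than its average over the segment.

**Definition 3.** *A blocked step of height $\kappa$ is a segment $[x,x+s]\subset\Omega$ such that $\psi(t)=H(x+ts)[s,s]$ satisfies*

$$\int_0^1\psi(t)\,dt=\kappa\qquad\text{and}\qquad\psi(0)\le\kappa^{5/4}.$$

*A landing point of this step is a point $x+\theta s$, where $\theta$ maximizes $(1-t)^4\psi(t)$ on $[\kappa,1]$.* □

The heart of the proof is that a blocked step adds a dimension to a subspace which is stiff at a coarser height.

**Lemma 4.** *Let $[x,x+s]$ be a blocked step of small height $\kappa$, with landing point $y'$. Suppose that either $V=\{0\}$, or $V$ is $h$-stiff at a point $y$, with $h$ small and*

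$$\kappa\le h^{1+\delta},\qquad D_y\le h^{1+\delta-5/r}\ \text{ on }[x,x+s]. \tag{8}$$

*Then $s\notin V$, and $V+\mathbb Rs$ is $\kappa$-stiff at $y'$.* □

This lemma explains the exponent in (3). If the curvature along $s$ were due entirely to directions in $V$, convexity would prevent it from growing faster than $(1-t)^{-3}$. At the landing point it grows like $(1-t)^{-4}$.

Many finer steps may occur between two steps to which we apply lemma 4. The set $S$ keeps their combined effect small enough for (8).

**Lemma 5.** *Consider finitely many consecutive iterations, all short, regular and of level at least $l$. If $h_l$ is small, then $D_p(q)\le h_l^{1-4/r}$ for all $p$ and $q$ in the union of their segments.* □

## 4 The need for smoothness

To prove that no method of a certain kind works, we must say what a method may know. We denote the $k$th search line by $\mathfrak L_k=x_k+\mathbb Rd_k$.

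**Definition 4.** *A deterministic descent method assigns to $f$ and $x_0$ directions $d_k$ and step sizes $\alpha_k>0$ such that $g_k\cdot d_k<0$ and $f(x_{k+1})\le f(x_k)$, at least as long as $g_k\ne0$ and $H_k$ is positive definite.*

*(a) It is local if $d_k$ depends only on the germs of $f$ at $x_k$ and along $\mathfrak L_0,\dots,\mathfrak L_{k-1}$, and $\alpha_k$ depends only on the germs of $f$ along $\mathfrak L_0,\dots,\mathfrak L_k$.*

*(b) It reads only values on its search lines if $d_k$ depends only on the germs of $f$ at $x_0,\dots,x_k$ and the restrictions of $f$ to $\mathfrak L_0,\dots,\mathfrak L_{k-1}$, and $\alpha_k$ depends only on these data and the restriction of $f$ to $\mathfrak L_k$.* □

Here two functions have the same germ along a set if they agree on a neighborhood of it. No continuity is required of the rules, and their memory is unlimited. Newton's method with the search of section 2 is of type (b).

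**Definition 5.** *A direction $d_k$ is Newton-like if $g_k\cdot d_k<0$ and*

$$(g_k\cdot d_k)^2\ge\gamma\,H_k^{-1}[g_k,g_k]\;H_k[d_k,d_k], \tag{9}$$

*where $\gamma\in(0,1]$ is a constant of the method.* □

Condition (9) bounds the angle between $d_k$ and the Newton direction in the metric $H_k$. It is invariant under affine changes of variables and positive scalings of $f$. Such directions can be steered by making one eigenvalue of the Hessian tiny.

**Lemma 6.** *Let $A$ and $A'$ be positive semidefinite matrices, with $\ker A=\mathbb Ry$ and $A'[y,y]>0$, and let $\theta>0$. Let $g$ range over a bounded set on which $g\cdot y=-\theta$. As $\epsilon\downarrow0$, the Newton-like directions $d$ for the gradient $g$ and the Hessian $A+\epsilon A'$, normalized by $g\cdot d=-\theta$, converge uniformly to $y$.* □

In the class $C^2$ we can reset the Hessian at a point at a cost that does not depend on the size of the neighborhood in which we work.

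**Lemma 7.** *Let $F\in C^\infty(\mathbb R^n)$ have a positive definite Hessian everywhere. Let $U$ be a neighborhood of $p$, let $A$ be positive definite and let $\eta>0$. There is $\chi\in C_c^\infty(U)$, equal to $1$ near $p$, such that*

$$\tilde F(x)=F(x)+\tfrac12\chi(x)\,\big(A-\nabla^2F(p)\big)[x-p,x-p]$$

*has a positive definite Hessian everywhere. At each point of the support of $\chi$, this Hessian is within $\eta$ of a convex combination of $A$ and $\nabla^2F(p)$.* □

If $A[e,e]=\nabla^2F(p)[e,e]$, then $\tilde F=F$ on the line $p+\mathbb Re$. We can thus wait until the search has chosen its point, and only then choose the next direction. This leads to theorem 2.

## 5 Long steps and affine invariance

The usual line searches exclude steps that are too short. The following definition captures what they have in common.

**Definition 6.** *A method takes long steps if there is $\omega\in(0,1)$, independent of $f$ and $k$, such that*

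$$\varphi'(\alpha_k/\omega)-\varphi'(0)\ge\omega|\varphi'(0)|\qquad\text{or}\qquad\alpha_k\varphi''(0)\ge\omega|\varphi'(0)|. \tag{10}$$
□

For convex $\varphi$, Wolfe's curvature condition $\varphi'(\alpha_k)\ge\beta\varphi'(0)$ gives the first inequality with $\omega=1-\beta$. The curvature condition holds for exact searches, and it follows from Goldstein's condition $\varphi(\alpha_k)\ge\varphi(0)+\beta\alpha_k\varphi'(0)$. Backtracking from the full Newton step, with factor $b$ and Armijo constant $\sigma$, satisfies (10) with $\omega=\min\{b,1-\sigma\}$. Indeed, the second inequality holds if the first trial is accepted, and otherwise $\varphi'(\alpha_k/b)>\sigma\varphi'(0)$.

Consider now a rule that assigns a descent ray to the germ of $f$ at $x$. We call it *affine invariant* if it commutes with invertible affine changes of variables. It may use derivatives of any order. An example of third order is the affine normal direction studied in [14].

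**Lemma 8.** *If $f$ is a strictly convex quadratic near $x$ and $\nabla f(x)\ne0$, then every affine invariant rule chooses the Newton ray at $x$.* □

All these rules are therefore covered by theorem 3. In its proof we make $f$ quadratic near every point that a long step can reach. The iterates move along $n-1$ coordinate directions in turn. Up to constants, each step shrinks the working region by a factor $\lambda$ in one direction and reduces the scale of the function values by $\lambda^2$. After $n-1$ steps, the derivatives of order $r$ of the modifications have been multiplied by about $\lambda^{2(n-1)-r}$. This is the origin of the exponent $2n-3$.

## 6 Appendix

We first derive the theorems from the lemmas, and then prove the lemmas.

**Proof of Theorem 1.** Suppose that the method does not stop and that $\lim f(x_k)>\min f$. Since $f(x_k)-\min f\le|g_k|\operatorname{diam}\Omega$, the norms $|g_k|$ are bounded away from zero.

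By (4), a step accepted in item 1 decreases $f$ by at least $\varphi'(0)^2/(4\varphi''(0))\ge\gamma|g_k|^2/(4\|H_k\|)$. Hence there is $k_*$ such that all iterations $k\ge k_*$ are short. By lemma 1, their levels $i_k$ tend to infinity. Lemma 1 and (4) also give $H_k[s,s]=O(\kappa^{4/3})$ for $\kappa=h_{i_k}$ and $s=\tau d_k$.

We can thus choose $i_*$, larger than all levels used before $k_*$, such that $h_{i_*}$ is small in the sense of section 3 and every iteration of level $i\ge i_*$ is a blocked step of height $h_i$ with landing point $x_{k+1}$. We claim that

(a) every iteration of level at least $i_*$ is regular;

(b) $S$ never contains more than $n$ elements that are at least $i_*$.

We argue by induction on $k$. An irregular iteration has level $j$ and requires $\{j,\dots,j+n\}\subset S$. So (b) before iteration $k$ implies (a) at iteration $k$.

Now let $l_1<\dots<l_m$ be the elements of $S$ that are at least $i_*$ after iteration $k$. They were last inserted at iterations $k_*\le k_1<\dots<k_m\le k$. By (a) and the rule for updating $S$, every iteration after $k_p$, up to $k$, is regular and has level greater than $l_p$. Put $y_p=x_{k_p+1}$.

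Lemma 4 with $V=\{0\}$ gives a subspace $V_1$ of dimension one which is $h_{l_1}$-stiff at $y_1$. Suppose that $p<m$ and that $V_p$ has dimension $p$ and is $h$-stiff at $y_p$, where $h=h_{l_p}$. Apply lemma 5 to the iterations $k_p+1,\dots,k_{p+1}$, the first of which starts at $y_p$. On the segment of iteration $k_{p+1}$ we obtain

$$D_{y_p}\le h^{(1+\delta)(1-4/r)}\le h^{1+\delta-5/r}.$$

Since $h_{l_{p+1}}\le h^{1+\delta}$, lemma 4 gives a subspace $V_{p+1}$ of dimension $p+1$ which is $h_{l_{p+1}}$-stiff at $y_{p+1}$. It follows that $m\le n$, and the claim is proved.

However, $i_k\to\infty$, so infinitely many iterations have a level smaller than all later levels. These levels are distinct and stay in $S$ forever, which contradicts (b). Therefore $f(x_k)\to\min f$.

If $H$ is positive definite at a minimizer, then this minimizer is unique and $x_k$ converges to it. Taylor's formula gives $\varphi(1)-\varphi(0)=(\frac12+o(1))\varphi'(0)$. Item 1 thus returns $\alpha_k=1$ for large $k$, and the classical local theorem for Newton's method [15] gives quadratic convergence. □

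**Proof of Theorem 2.** Put $\eta_k=2^{-k}/100$. We build $C^\infty$ functions $f_k$, with positive definite Hessians and bounded level sets, on which the method generates $x_0,\dots,x_k$ and $d_k$. We also build open balls $B_k$ with center $x_k$ and radius at most $2^{-k}$. With $e_k=d_k/|d_k|$, we require that

(a) $B_k$ misses $x_0,\dots,x_{k-1}$ and $\mathfrak L_0,\dots,\mathfrak L_{k-2}$, and $\mathfrak L_k\ne\mathfrak L_{k-1}$;

(b) $\{x\in\mathfrak L_k:f_k(x)\le f_k(x_k)\}\subset B_k$;

(c) on $B_k$ we have $\|\nabla^2f_k\|\le2\eta_k$ and $\nabla^2f_k[e_k,e_k]\le\eta_{k+1}$.

The gradient $g_0$ will be a unit vector, and no modification will change the gradient at an iterate already chosen.

Given $f_k$, let the method choose $p=x_{k+1}$. Then $p\in B_k\setminus\mathfrak L_{k-1}$. Write $g=\nabla f_k(p)$ and $e=e_k$. Condition (c) for the stages up to $k$ gives $|g-g_0|<1/2$. Since $f_k$ attains its minimum on $\mathfrak L_k$ inside $B_k$, (c) also gives $|g\cdot e|<1/4$. Thus $g$ is not parallel to $e$. Put

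$$m=\nabla^2f_k(p)[e,e]\le\eta_{k+1},\qquad\eta=\eta_{k+2}/2,\qquad A=m\,ee^t+\eta(I-ee^t).$$

Choose a ball $U$ around $p$ whose closure lies in $B_k$ and misses $x_k$ and $\mathfrak L_{k-1}$. Apply lemma 7 in $U$, with the matrix $A$ and tolerance $\eta/2$. Let $B_{k+1}\subset U$ be a ball around $p$, of radius $\rho\le2^{-k-1}$, on which the new Hessian is within $\eta/2$ of $A$.

Since $n\ge3$, there is a unit vector $y\perp e$ with $g\cdot y=-\theta$ and $0<\theta\le\eta\rho/20$. Apply lemma 7 again, in the ball of radius $\rho/10$ around $p$, with the matrix $A-(\eta-\epsilon)yy^t$ and tolerance $\eta/2$. Call the result $f_{k+1}$. Both modifications vanish on $\mathfrak L_0,\dots,\mathfrak L_k$ and near $x_0,\dots,x_k$. The method therefore still reaches $p$.

By lemma 6, $e_{k+1}\to y$ as $\epsilon\downarrow0$. On $B_{k+1}$ we have $\nabla^2f_{k+1}\preceq A+\frac\eta2I$. Hence (a) and (c) hold at stage $k+1$ for small $\epsilon$. Moreover, the slope at $p$ along $e_{k+1}$ is then at least $-2\theta$. The second derivative along this ray is at least $\eta/3$ at distances between $\rho/10$ and $\rho$. Thus

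$$f_{k+1}(p+\rho e_{k+1})-f_{k+1}(p)\ge-2\theta\rho+\tfrac\eta6(0.9\rho)^2>0,$$

which proves (b). To start the induction, apply the same two modifications, with $k=-1$, to $g_0\cdot x+\eta_0|x|^2/2$, with $p=0$ and a unit vector $e\perp g_0$.

The function $f_{k+1}-f_k$ is supported in $B_k$, and its Hessian has norm at most $5\eta_k$. So $f_k$ converges in $C^2$ to a function $f$ with bounded level sets. This function agrees with $f_k$ on $\mathfrak L_0,\dots,\mathfrak L_k$ and near $x_0,\dots,x_k$. Applied to $f$, the method therefore generates the points $x_k$. They converge to the common point $x_*$ of the balls $B_k$, and $|\nabla f(x_*)|\ge1/2$. The Hessian of $f$ is positive definite except at $x_*$, so $f$ is strictly convex. □

**Proof of Theorem 3.** In this proof $e_1,\dots,e_n$ is the canonical basis and $r=2n-3$. Put

$$\nu=\omega^2/100,\qquad c=\nu/(20n),\qquad Q=[-10,10]^n .$$

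Fix a convex $\chi\in C^\infty(\mathbb R)$ that vanishes near $0$ and satisfies $|\chi(t)-t^2/2|\le\nu^3/2$. Put $\chi_\epsilon(t)=\chi(t)+\epsilon t^2/2$. Fix also a convex $\mu\in C^\infty(\mathbb R)$ with $\mu(t)=|t|$ for $|t|\ge\nu^2$. Constants in $O(\cdot)$ depend only on $n$ and $\omega$. We take $\lambda>0$ small in terms of $n$ and $\omega$, and then $\kappa_0>0$ small in terms of $\lambda$.

Let $i(k)=1+(k\bmod(n-1))$. Let $E_k$ be the diagonal matrix with $\lambda$ in position $i(k)$ and ones in the other diagonal positions. Define

$$\Lambda=(1-2\nu)c^2\lambda^2,\qquad\kappa_k=\kappa_0\Lambda^k,\qquad R_0=I,\qquad R_{k+1}=cR_kE_k .$$

Then $\|R_k^{-1}\|\le c^{-k}\lambda^{-1-k/(n-1)}$. Since $2-r/(n-1)>0$, for small $\lambda$ we have

$$\kappa_k\|R_k^{-1}\|^j\le\kappa_0\lambda^{-r}2^{-k}\qquad(0\le j\le r). \tag{11}$$

*The induction hypothesis.* We build $C^\infty$ functions $f_k$ with positive definite Hessians, on which the method generates $x_0,\dots,x_k$ and $d_k$. In the coordinates $x=x_k+R_k\xi$ we write

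$$f_k(x)=f_k(x_k)+\kappa_k\big(\bar g_k\cdot\xi+G_k(\xi)\big),\qquad\bar g_k=R_kg_k/\kappa_k,$$

and we require the following.

(a) On $Q$ we have $G_k(\xi)=\chi_{\epsilon_k}(\zeta_{i(k)})+\frac12\sum_{i\ne i(k)}\zeta_i^2$, where $\zeta=M_k\xi$, $\|M_k-I\|\le5\lambda$ and $0<\epsilon_k\le\lambda$.

(b) $d_k$ is a positive multiple of $R_kd$, where $\bar g_k\cdot d=-1$ and $|d-e_{i(k)}|\le\lambda^2$.

(c) The box $x_k+R_kQ$ misses $\mathfrak L_0,\dots,\mathfrak L_{k-2}$, and $|\xi_{i(k)}|<\nu/2$ on its intersection with $\mathfrak L_{k-1}$.

(d) $|g_k-e_n|\le\lambda^3$.

For $k=0$ take $x_0=0$, $g_0=e_n-\kappa_0e_1$ and $M_0=I$, and use the formula in (a) on all of $\mathbb R^n$. The function $f_0$ is strongly convex, and it is quadratic near $0$. Lemma 6 gives (b) if $\epsilon_0$ is small.

*The modification.* To simplify the notation, assume that $i(k)=1$ and $i(k+1)=2$. Choose $y=e_2+be_n$ with $\bar g_k\cdot y=-\Lambda/c$. The last diagonal entry of $R_k$ is $c^k$, and no other entry is larger. Hence (d) gives $|b|\le2\lambda^3+2\kappa_0\le\lambda^2/2$. The matrix $N$ with columns $d,y,e_3,\dots,e_n$ thus satisfies $\|N-I\|\le2\lambda^2$. For $0<\epsilon\le\lambda$, define $P$ by

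$$P(N\zeta)=q(\zeta_1)+\Lambda\Big(\chi_\epsilon(\zeta_2/c)+\tfrac12\sum_{i\ge3}(\zeta_i/c)^2\Big),\qquad q(t)=\tfrac12t^2+\nu(t-\nu)(5-t).$$

Write $\xi'=(\xi_2,\dots,\xi_n)$. On $Q$, the difference $P-G_k$ is within $2\nu^3$ of $\nu(\xi_1-\nu)(5-\xi_1)-|\xi'|^2/2$. Consequently

$$P-G_k\le-\nu^2\ \text{ on }Q\setminus Z,\qquad Z=\{\nu/2\le\xi_1\le6,\ |\xi'|\le1\},$$

$$P-G_k\ge\nu^2\ \text{ on }T,\qquad T=\{2\nu\le\xi_1\le4,\ |\xi'|\le\nu\}.$$

We obtain $f_{k+1}$ by replacing $G_k$ on $Q$ with $\frac12\big(G_k+P+\mu(G_k-P)\big)$. This function equals $G_k$ outside $Z$ and equals $P$ on $T$. Its Hessian is positive definite because $|\mu'|\le1$ and $\mu''\ge0$. Its derivatives up to order $r$ are $O(1)$. By (c), $Z$ misses the earlier search lines, and it misses $x_k$. The method therefore still generates $x_0,\dots,x_k$ and $d_k$.

*The step.* Apply the method to $f_{k+1}$. Condition (10) is invariant under rescaling, so we may take

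$$\varphi(t)=\big(f_{k+1}(x_k+tR_kd)-f_{k+1}(x_k)\big)/\kappa_k .$$

Then $\varphi'(0)=-1$, and $\varphi''(0)=O(\lambda)$ by (a) and (b). On $[3\nu,3]$ we have $\varphi(t)=q(t)-t$. Since $\varphi(3)>0$, the chosen step $t$ is less than $3$, and the second inequality in (10) fails. Moreover,

$$\varphi'(\omega/2)-\varphi'(0)=q'(\omega/2)\le\omega/2+6\nu<\omega .$$

The first inequality in (10) then gives $t>\omega^2/2$. Thus $t\in[3\nu,3]$.

*The next stage.* The new coordinates are given by $\xi=td+cE_k\tilde\xi$, and this map sends $Q$ into $T$. Since $q''=1-2\nu$, condition (a) holds with $\epsilon_{k+1}=\epsilon$ and $M_{k+1}=E_k^{-1}N^{-1}E_k$. In particular, $f_{k+1}$ is a strictly convex quadratic near $x_{k+1}$. Since $E_ky=y$ and $\nabla P(td)\cdot y=0$, we have

$$M_{k+1}y=e_2,\qquad\bar g_{k+1}\cdot y=\frac c\Lambda\big(\bar g_k+\nabla P(td)\big)\cdot y=-1 .$$

For fixed $t$, the vector $\bar g_{k+1}$ does not depend on $\epsilon$, and it is bounded for $t\in[3\nu,3]$. By lemma 6 we can choose $\epsilon$, before $t$ is known, so that (b) holds at stage $k+1$ for all such $t$.

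The new box lies in $T\subset Z$, so it misses $\mathfrak L_0,\dots,\mathfrak L_{k-1}$. In the new coordinates $\mathfrak L_k$ passes through the origin with direction $e_1+O(\lambda^2)$. This proves (c). Finally, $|g_{k+1}-g_k|=O(\kappa_k\|R_k^{-1}\|)$. Summing these bounds and using (11), we obtain (d) if $\kappa_0$ is small.

*The limit.* By (11), $f_k$ converges in $C^r$ to a function $f$ which equals $f_0$ outside a bounded set. Near $\mathfrak L_0,\dots,\mathfrak L_k$ we have $f=f_{k+1}$, so the method applied to $f$ generates the points $x_k$. The nested boxes shrink to a point $x_*$, which is the limit of the $x_k$ and differs from all of them. By (d), $\nabla f(x_*)\ne0$. The Hessian of $f$ is positive definite except at $x_*$, so $f$ is strictly convex. □

**Proof of Lemma 1.** On $[0,\bar t]$ we have $\varphi'\le\varphi'(0)/2$. Thus $f\le f(x_k)$ on the segment, and the first inequality holds. Moreover $\kappa=\tau(\varphi'(\tau)-\varphi'(0))\le-\tau\varphi'(0)/2$, and the second inequality follows from $\alpha_k\ge\kappa\tau$.

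If $i>n$ then $j\ge1$ and $\Delta<h_{j-1}$. Since $(1+\delta)^{n+1}\le e^{2/5}<3/2$, we get $\kappa\ge h_{j+n}\ge h_{j-1}^{3/2}>\Delta^{3/2}$. Hence $|g_k\cdot s|\le\bar t|\varphi'(0)|=2\Delta\le2\kappa^{2/3}$. □

**Proof of Lemma 2.** Let $1\le j\le4$ and put $w_0=w/a$. We may assume that $\|w_i\|\le1$ for $0\le i\le j$, so that $w_i=q_i-q_i'$ with $q_i,q_i'\in\Sigma(y,h)$. Consider

$$\Phi(t,t')=D_y\Big(p+a\sum_{i=0}^j\big(t_i(q_i-p)+t_i'(q_i'-p)\big)\Big).$$

The section is convex, so $0\le\Phi\le h$ on the standard simplex of $\mathbb R^{2j+2}$. On the cube $[-1,1]^{2j+2}$ the derivatives of order $r$ of $\Phi$ are $O(a^r)=O(h)$, with constants that depend only on $f$ and $K$. Hence the Taylor polynomial of degree $r-1$ of $\Phi$ at the origin is $O(h)$ on the simplex. By equivalence of norms, its coefficients are $O(h)$. It follows that all derivatives of $\Phi$ up to order $r$ are $O(h)$ on the cube.

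Apply $\prod_{i=1}^j(\partial_{t_i}-\partial_{t_i'})$ at the point with $t_0=1$, $t_0'=-1$ and all other coordinates zero. We obtain

$$\nabla^jD_y(p+w)[w_1,\dots,w_j]=O(ha^{-j}).$$

For $j\ge2$ and small $h$ this gives (5). For $j=1$ and $w=0$ it gives (6), because $D_p(q)=D_y(q)-D_y(p)-\nabla D_y(p)\cdot(q-p)$. □

**Proof of Lemma 3.** Put $Y(p,v)=f(p+v)+f(p-v)-2f(p)$. Since $p'\pm\mu v=(1-\mu)q+\mu(p\pm v)$, convexity gives

$$Y(p',\mu v)\le\mu Y(p,v)+2\big(\mu f(p)+(1-\mu)f(q)-f(p')\big).$$

The last parenthesis equals $\mu D_q(p)-D_q(p')\le D_q(p)$. By (5), $|Y(p,v)-H(p)[v,v]|\le\frac13ha^{-5}\|v\|^3$. The same bound holds for $|Y(p',\mu v)-\mu^2H(p')[v,v]|$, and (7) follows. □

**Proof of Lemma 4.** Put $u=\kappa^{1/r}$, $\|\cdot\|'=\|\cdot\|_{y',\kappa}$, $H'=H(y')$ and $T=\nabla^3f(y')$. For $p$ and $q$ in $[x,x+s]$ we have

$$D_p(q)\le(\nabla f(q)-\nabla f(p))\cdot(q-p)\le\kappa. \tag{12}$$

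So the segment lies in $\Sigma(y',\kappa)$, and $\|s\|'\le1$.

*Step 1: the landing point.* By (5), $\psi$ and $|\psi'|$ are at most $\kappa u^{-5}$. Hence $\psi\le\kappa^{5/4}+\kappa^2u^{-5}\le\kappa u^{30}$ on $[0,\kappa]$, and the integral of $\psi$ over $[1-u^6,1]$ is at most $\kappa u$. Therefore $\psi\ge\kappa/2$ somewhere in $[\kappa,1-u^6]$. Write $y'=x+\theta s$ and $m=\psi(\theta)$. Then $(1-\theta)^4m\ge\kappa u^{24}/2$, and so

$$\kappa u^{25}\le m\le\kappa u^{-5},\qquad1-\theta\ge u^8,\qquad\theta>\kappa .$$

The maximum is thus attained at an interior point, and

$$T[s,s,s]=\psi'(\theta)=\frac{4m}{1-\theta}. \tag{13}$$

If $V=\{0\}$, the bound $m\ge\kappa u^{25}$ completes the proof. From now on $V$ is $h$-stiff at $y$, $a=h^{1/r}\ge u$ and $\|\cdot\|=\|\cdot\|_{y,h}$. Since $r\delta=2000$ and $\delta\le1/5$, condition (8) gives

$$\kappa/h\le\kappa^{\delta/(1+\delta)}\le u^{1600},\qquad D_y\le ha^{1995}\ \text{ on }[x,x+s].$$

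In particular, the segment lies in $\Sigma(y,h)$.

*Step 2: the curvature on $V$ survives.* Let $v\in V$ with $\|v\|=1$. Put $\mu=a^{82}$ and $p'=y+\mu(y'-y)$. Stiffness and (5) give

$$H(p')[v,v]\ge ha^{76}-ha^{77}\ge ha^{76}/2 .$$

Apply (7) with $q=y$, $p=y'$ and the vector $a^{246}v$, and divide by $\mu a^{492}$. We obtain

$$H'[v,v]\ge\tfrac12ha^{158}-2ha^{1421}-ha^{159}\ge ha^{159}.$$

Thus $H'[v,v]\ge hu^{159}\|v\|^2$ for all $v\in V$. If $v\in V$ and $H'[v,v]\le\kappa u^{-6}$, then $\|v\|\le(\kappa/h)^{1/2}u^{-83}$. For such $v$,

$$\|v\|\le u^{700}\qquad\text{and}\qquad ha^{-5}\|v\|^3\le\kappa(\kappa/h)^{1/2}u^{-254}\le\kappa u^{500}. \tag{14}$$

In particular, suppose $v\in V$ and $H'[v,v]\le\kappa$. Then $|v|\le u^{700}\operatorname{diam}K$, so $y'+v\in K$. Taylor's formula, (5) and (14) give $D_{y'}(y'+v)\le\kappa$, and hence $\|v\|'\le1$. By homogeneity,

$$\|v\|'\le\big(H'[v,v]/\kappa\big)^{1/2}\qquad\text{for all }v\in V. \tag{15}$$

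*Step 3: the curvature along $s$ is new.* We claim that

$$H'[s-v,s-v]\ge mu^{44}\qquad\text{for all }v\in V. \tag{16}$$

Suppose that (16) fails for some $v$, and put $w=s-v$. In this step the constants in $O(\cdot)$ are absolute. The triangle inequality for the seminorm defined by $H'$ gives

$$H'[v,v]=m(1+O(u^{22}))\le\kappa u^{-6}.$$

So (14) applies to $v$. By (15), $\|v\|'\le u^{-3}$, $\|w\|'\le2u^{-3}$ and $\|s+2v\|'\le3u^{-3}$. We estimate the three terms in the identity

$$T[s,s,s]=T[w,w,s+2v]+3T[s,v,v]-2T[v,v,v]. \tag{17}$$

By (5) and (14), $|T[v,v,v]|\le\kappa u^{500}\le mu$.

For the first term, consider the nonnegative function $b\mapsto H(y'+b(s+2v))[w,w]$. Its value at $0$ is less than $mu^{44}$. By (5) at height $\kappa$, its second derivative has absolute value at most $36\kappa u^{-17}$ for $|b|\le u^{43}$. Its nonnegativity at $b=\pm u^{43}$ therefore implies

$$|T[w,w,s+2v]|\le mu+18\kappa u^{26}\le19mu .$$

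For the second term, put $M(t)=H(x+ts)[v,v]$, so that $T[s,v,v]=M'(\theta)$. By (5) at height $\kappa$, both $|M'|$ and $|M''|$ are at most $\kappa u^{-11}$ on $[0,1]$. Let $\zeta=u^{45}$ and $\mu=1-\zeta/(1-\theta)\ge1/2$. Apply (7) at height $h$, with $q=x+s$, $p=y'$ and the vector $u^{-36}v$. This vector is admissible by (14), and $p'=x+(\theta+\zeta)s$. Dividing by $\mu u^{-72}$ and using (12) and (14), we obtain

$$\Big(1-\frac\zeta{1-\theta}\Big)M(\theta+\zeta)\le M(\theta)+5\kappa u^{72}.$$

We expand $M(\theta+\zeta)$, divide by $\zeta$ and use $1-\theta\ge u^8$. The result is

$$M'(\theta)\le\frac{M(\theta)}{1-\theta}+2\zeta\kappa u^{-19}+5\kappa u^{27}\le\frac{m(1+O(u))}{1-\theta}.$$

Identity (17) now gives $T[s,s,s]\le(3+O(u))\,m/(1-\theta)$. For small $\kappa$ this contradicts (13). Thus (16) holds, and in particular $s\notin V$.

*Step 4: stiffness.* Let $z=ts+v$ with $v\in V$ and $H'[z,z]\le\kappa$. By (16), $t^2\kappa u^{69}\le\kappa$, so $|t|\le u^{-69/2}$. By (15) and the triangle inequality,

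$$\|v\|'\le1+|t|(m/\kappa)^{1/2}\le2u^{-37}.$$

Hence $\|z\|'\le3u^{-37}\le u^{-38}$. By homogeneity, $H'[z,z]\ge\kappa u^{76}(\|z\|')^2$ on $V+\mathbb Rs$. □

**Proof of Lemma 5.** For $\Gamma\subset\Omega$, let $\operatorname{osc}\Gamma$ be the supremum of $D_p(q)$ over $p,q\in\Gamma$. Suppose that two sets have a common point $p$ and oscillation at most $h$, with $h$ small. Their union lies in $\Sigma(p,h)$, so by (6) its oscillation is at most $h^{1-2/r}$.

We use downward induction on $l$, for all blocks of consecutive iterations within the given finite range. For large $l$ there are no such iterations and nothing to prove. A regular iteration does not use a level that is in $S$, and only a lower level removes it from $S$. Therefore the level $l$ occurs at most once in the block. By (12), the segment of this iteration has oscillation at most $h_l$.

The iterations before it have levels at least $l+1$. By induction, the union of their segments has oscillation at most $h_{l+1}^{1-4/r}\le h_l$. The same holds for the iterations after it, and for the whole block if level $l$ does not occur. We thus have at most three sets, and consecutive ones share an iterate. Two applications of the first paragraph bound the oscillation of their union by $h_l^{(1-2/r)^2}\le h_l^{1-4/r}$. □

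**Proof of Lemma 6.** Let $H=A+\epsilon A'$. The Cauchy–Schwarz inequality gives $H^{-1}[g,g]\ge\theta^2/(\epsilon A'[y,y])$. Condition (9) then gives

$$A[d,d]\le H[d,d]\le\epsilon A'[y,y]/\gamma .$$

Hence $d=ty+O(\sqrt\epsilon)$ for some $t$. The equation $g\cdot d=g\cdot y=-\theta$ yields $t=1+O(\sqrt\epsilon)$. □

**Proof of Lemma 7.** Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\sigma\in(0,1)$ and $\rho>0$, put $\chi(x)=\chi_0(\sigma\log(|x-p|/\rho))$, with $\chi(p)=1$. Then $|\nabla\chi|=O(\sigma/|x-p|)$ and $\|\nabla^2\chi\|=O(\sigma/|x-p|^2)$. For $|x-p|\le\rho$ it follows that

$$\nabla^2\tilde F(x)=(1-\chi(x))\nabla^2F(p)+\chi(x)A+O(\sigma+\rho).$$

The convex combinations of $A$ and $\nabla^2F(p)$ are uniformly positive definite, so it suffices to take $\sigma$ and $\rho$ small. □

**Proof of Lemma 8.** Let $g=\nabla f(x)$ and let $d$ be the Newton direction. Every point can be written uniquely as $x+td+w$ with $g\cdot w=0$. Since $H(x)[d,w]=-g\cdot w=0$, the affine map $x+td+w\mapsto x+td-w$ preserves the germ of $f$ at $x$. It must therefore preserve the chosen ray. The only descent ray from $x$ that it preserves is the one generated by $d$. □
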